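# INDUCTION PARADOXICALITY: A CRITERION FOR σ-COMPACT CLASSES AND A CLASS OF TWO MAPS

Claude

*Autonomous unpublished manuscript*

Keywords: Induction method; Linguistic invariance; Paradoxicality; Homeomorphism group; Effective method.

## 1. INTRODUCTION

An induction method receives a hypothesis and finitely many observations, and returns a stronger hypothesis. One would like its answer to be independent of the language in which the observations are written down. Goodman's paradox [1] shows that this wish conflicts with the simplest rules of generalization, and Samochwalov [2] turned the conflict into an impossibility theorem.

Vityaev and Novikov [3] gave the problem a geometric form. Observations are points of $R^n$, $n\ge2$, hypotheses are open sets, and changes of language are homeomorphisms. Their main theorem provides a class $\Phi$ of homeomorphisms under which no non-trivial method is invariant. This class has continuum many members: for every pair of points it contains a twist of a ball which interchanges them. The theorem leaves open which other classes produce the paradox, and how small such a class can be. This paper proves three results on these questions, for all $n\ge2$.

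The first is a criterion (Theorem 1). Let $\Phi$ be σ-compact, for instance countable or given by finitely many continuous real parameters. Then $\Phi$ excludes all methods if and only if, for every ball, the elements of the group generated by $\Phi$ that are supported in the ball have all their orbits dense in it. Here methods need not be effective, and disconnected hypotheses are admitted as in Consequence 2 of Ref. 3. For connected hypotheses alone the criterion is proved when the group contains a non-constant path. Without σ-compactness it is false (Statement 1).

The second result replaces the continuum of twists by two explicit maps (Theorem 2). One is linear, and the other has two affine pieces. They exclude all methods, including randomized ones that are invariant only in distribution. No single map excludes all methods.

The third concerns effective methods (Theorem 3). A linear map and a quadratic map exclude all of these, although they admit non-effective ones. Neither a single computable map nor the whole affine group excludes all effective methods.

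The condition in the criterion is a form of the local density used in Rubin's reconstruction theory [4, 5]. There it is an assumption, while here it has to be derived. Its sufficiency is the argument of Ref. 3, and the new part is its necessity. The nearest statement I know is that a group acting minimally on the line has elements of arbitrarily small support once it has a non-trivial element of bounded support; see Ref. 6. Reducing supports by commutators is a classical device, and the normalizer argument ending the proof of Theorem 1 extends a remark of Zheng [7]. Theorem 2 uses the usual way of generating Thompson's group [8].

Theorem 3 is related to known approximation results. Cai [9] found a finite set of maps whose compositions approximate orientation-preserving diffeomorphisms. Andrist and Wold [10] found dense two-generator groups of holomorphic automorphisms. Edo [11] proved that, in characteristic zero, a closed group of polynomial automorphisms strictly containing the affine group contains all tame automorphisms. The rescaling in Lemma 7 is a degeneration argument of the kind used in that subject.

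## 2. THE DATA AND METHOD DEFINITIONS

Throughout, $n\ge2$. The measuring procedure of Ref. 3 is not an argument of a formal method, so it is left out of the notation.

**Definition 1.** *Data* are a pair $(T,P)$, where the permissible set $T\subset R^n$ is open, and the protocol $P\subset T$ is a non-empty finite set meeting every component of $T$. The data are *connected* if $T$ is connected.

**Definition 2.** An *induction method* assigns to all data an open set $T_1=f(T,P)$, with $P\subset T_1\subset T$, which meets each component of $T$ in a connected set. It is required that $T_1\ne T$ for some data. A *connected method* is defined in the same way on connected data only.

Effectiveness is not required until Section 5. The impossibility proofs do not use the connectedness condition on $T_1$.

**Definition 3.** A method is *invariant* under a class $\Phi$ of homeomorphisms of $R^n$ if

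$$f(gT,gP)=g\,f(T,P)\tag{1}$$

for all data and all $g\in\Phi$. The class is *paradoxical* if it has no invariant method, and *weakly paradoxical* if it has no invariant connected method.

A connected method extends to all data by putting $T_1=T$ for disconnected $T$. So a paradoxical class is weakly paradoxical. Theorem 1 of Ref. 3 gives a weakly paradoxical class, and Consequence 2 there says that it is paradoxical.

The homeomorphisms satisfying (1) for all data form a group $\Sigma_f$. Thus only the group $G$ generated by $\Phi$ matters.

Homeomorphisms of $R^n$ carry the topology of uniform convergence on compact sets, in which they form a metrizable topological group [12]. A class is *σ-compact* if it is a countable union of compact sets. Put

$$\operatorname{supp}g=\{x:gx\ne x\},\qquad \|g\|=\sup_x|gx-x|,\qquad [a,b]=aba^{-1}b^{-1}.$$

Grouping the factors of a commutator in two ways gives

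$$\operatorname{supp}[a,b]\subset\big(\operatorname{supp}a\cup b(\operatorname{supp}a)\big)\cap\big(\operatorname{supp}b\cup a(\operatorname{supp}b)\big).\tag{2}$$

For an open set $U$ let

$$G_U=\{g\in G:\operatorname{supp}g\subset U\},\qquad St(U)=\{g\in G:gU=U\}.$$

Let $St(U,x)$ be the subgroup of $St(U)$ fixing $x$, and let $U^\varepsilon$ denote the open $\varepsilon$-neighborhood of a set $U$. An open set is *regular* if it is the interior of its closure. An action is *minimal* if all its orbits are dense.

**Definition 4.** The group $G$ is *locally minimal* if $G_B$ acts minimally on $B$ for every open ball $B$.

## 3. THE PARADOXICALITY CRITERION

**Theorem 1.** *Let $\Phi$ be a class of homeomorphisms of $R^n$, $n\ge 2$, generating the group $G$.*

(a) *If $G$ is locally minimal, then $\Phi$ is paradoxical.*

(b) *If $\Phi$ is σ-compact and paradoxical, then $G$ is locally minimal.*

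(c) *If $\Phi$ is σ-compact and weakly paradoxical, and $G$ contains a non-constant continuous path, then $G$ is locally minimal.*

Five lemmas are needed. The first two turn the absence of methods into a property of stabilizers. The others produce an element of bounded support and then make supports small.

**Lemma 1.** *Let $(T,P)$ be data with exactly one point of $P$ in each component of $T$. Let $W$ be an open set, $P\subset W\subset T$, preserved by all $g\in G$ which preserve $T$ and $P$. If $\Phi$ is paradoxical, or if $\Phi$ is weakly paradoxical and $T$ is connected, then $W=T$.*

**Proof of Lemma 1.** Suppose $W\ne T$, and let $T_1$ be the union of the components of $W$ that meet $P$. It meets each component of $T$ in a connected set, and it is preserved by the stabilizer of $(T,P)$. Hence the formula $f(gT,gP)=gT_1$, $g\in G$, is unambiguous. On all other data let $f$ return the initial permissible set. This is an invariant method, contrary to the assumption. ■

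**Lemma 2.** *Let $\Phi$ be weakly paradoxical and let $U$ be a non-empty connected open set. Then $St(U)$ acts minimally on $U$. If $U$ is regular and $x\in U$, then $St(U,x)$ acts minimally on $U\setminus\{x\}$.*

**Proof of Lemma 2.** Suppose the closure $Y$ of an orbit misses a point $p\in U$. Then $T=U$, $P=\{p\}$ and $W=U\setminus Y$ contradict Lemma 1.

Apply this to $U\setminus\{x\}$, which is connected because $n\ge2$. A homeomorphism preserving this set preserves the interior of its closure, which is $U$. It therefore fixes $x$. ■

**Lemma 3.** *If $\Phi$ is σ-compact and weakly paradoxical, then $G$ contains an element $g\ne id$ of bounded support.*

**Proof of Lemma 3.** Suppose it does not. The group $G$ is σ-compact and metrizable, so $G\setminus\{id\}$ is a union of compact sets $\mathcal K_1,\mathcal K_2,\dots$. The open sets $\{g:gx\ne x\}$ with $|x|>j$ cover $\mathcal K_j$. Hence there is a finite set $D_j\subset\{|x|>j\}$ such that each $g\in\mathcal K_j$ moves a point of $D_j$. The union $D=\{d_1,d_2,\dots\}$ of these sets has finitely many points in each bounded set. Only the identity of $G$ fixes $D$ pointwise.

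Take pairwise disjoint closed balls with centers $d_i$ and radii at most 1. In the interior of the $i$-th ball draw a star of $i+2$ radial segments issuing from $d_i$. The union $E$ of the stars is closed.

Its complement $U$ is connected. Indeed, a point of $U$ in one of the balls can be moved radially to the boundary sphere. A segment between two points outside the open balls meets finitely many balls, and can be diverted along their spheres.

An element of $St(U)$ permutes the components of $E$. These are pairwise non-homeomorphic, and each has one branch point. So the element fixes every $d_i$ and is the identity. This contradicts Lemma 2. ■

Call an open set $U$ *active* if there are a compact set $K\subset U$ and elements $w_j\in G\setminus\{id\}$ with $\operatorname{supp}w_j\subset K$ and $\|w_j\|\to0$. An open set containing an active set is active. If $k\in G$, then $kU$ is active, as is shown by $kK$ and $kw_jk^{-1}$, because $k$ is uniformly continuous on $K$.

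**Lemma 4.** *Under the assumptions of* (b) *or of* (c), *some ball is active.*

**Proof of Lemma 4.** It suffices to find $g\in G$ of bounded support and a sequence $h_j\to id$ in $G$, no member of which commutes with $g$. The elements $[g,h_j]$ are then non-trivial, have supports in one compact set by (2), and tend to the identity. Start with $g$ from Lemma 3.

Assume (b), and take $x$ with $y=gx\ne x$. For large $j$, choose a cube containing the ball $|z|\le j$ and divided into finitely many cubes of diameter less than $1/j$. Place it so that $x$ and $y$ are interior points of different small cubes. Let $T$ be the union of the interiors of the small cubes. Let $P$ have one point in each of them, with $x\in P$ and $y\notin P$.

Let $S$ be the stabilizer of $(T,P)$ in $G$. Its subgroup $S_0$ fixing $P$ pointwise has finite index. If $S_0$ fixed $y$, the orbit $Sy$ would be finite and disjoint from $P$, and $W=T\setminus Sy$ would contradict Lemma 1. So some $h_j\in S_0$ moves $y$. It preserves every small cube, whence $h_j\to id$. Also $gh_jx=y\ne h_jy=h_jgx$.

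Assume (c). There is a path $a_t$ in $G$ with $a_0=id$ and $a_1\ne id$. Take $y$ with $a_1y\ne y$. By Lemma 2 for $U=R^n$, we may conjugate $g$ so that it moves $y$. We may then conjugate it by an element fixing $y$ so that it also fixes $a_1y$. Now $ga_1y=a_1y\ne a_1gy$.

Let $s<1$ be the largest parameter for which $a_s$ commutes with $g$. The elements $h_j=a_s^{-1}a_{t_j}$, where $t_j>s$ and $t_j\to s$, are as required. ■

**Lemma 5.** *Let $\Phi$ be weakly paradoxical. Let $U,V$ be active, connected, regular open sets with $U\cap V\ne\varnothing$. Then $U^\varepsilon\cap V$ is active for every $\varepsilon>0$.*

**Proof of Lemma 5.** Let $L$ and $v_i$ show that $V$ is active. Choose $x_i\in\operatorname{supp}v_i$ and pass to a subsequence with $x_i\to x\in L$. By Lemma 2, after conjugation by an element of $St(V)$ we have $x\in U\cap V$. Fix $v=v_i$ with $i$ so large that $\|v\|<\varepsilon$ and $\operatorname{supp}v$ meets $U$.

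Let $K$ and $w_j$ show that $U$ is active. In the same way we may assume that there are points $y_j\in\operatorname{supp}w_j$ converging to a point $y\in K\cap\operatorname{supp}v$.

We may also assume that $vy\notin K$. This is automatic if $vy\notin U$. Otherwise Lemma 2 gives $k\in St(U,y)$ such that $k^{-1}vy$ lies in the non-empty open set $U\setminus K$. We then replace $K,w_j,y_j$ by $kK,kw_jk^{-1},ky_j$.

For large $j$ we have $vy_j\notin K$, so

$$w_jvy_j=vy_j\ne vw_jy_j.$$

Hence $[v,w_j]\ne id$. Also $\|[v,w_j]\|\le\|vw_jv^{-1}\|+\|w_j\|\to0$.

Let $L'\subset V$ be a compact neighborhood of $L$. By (2), for large $j$ the support of $[v,w_j]$ lies in $(K\cup vK)\cap L'$. This is a compact subset of $U^\varepsilon\cap V$. ■

**Proof of Theorem 1.** (a) Suppose $f$ is invariant and $T_1=f(T,P)\ne T$. Every component of $T$ meets $T_1$, so some $u\in T\setminus T_1$ lies in the closure of $T_1$. Since $u\notin P$, there is a ball $B\subset T\setminus P$ containing $u$. Some $g\in G_B$ carries $u$ into $T_1$. It preserves $T$ and $P$ but not $T_1$, contrary to (1).

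(b), (c) Fix a point $x$. Let $\mathcal Z$ be the family of compact convex sets containing $x$ all of whose open neighborhoods are active. By Lemma 4 there is an active ball $B_0\ni x$, and its closure belongs to $\mathcal Z$. The intersection of a chain in $\mathcal Z$ belongs to $\mathcal Z$, since each of its neighborhoods contains a member of the chain. By Zorn's lemma $\mathcal Z$ has a minimal member $Z$.

Suppose $Z\ne\{x\}$. Let $z$ be a point of $Z$ farthest from $x$; it is an extreme point of $Z$. Lemma 2 gives $k\in St(R^n,x)$ with $k^{-1}z\notin\overline{B_0}$. The set $V=kB_0$ is active, connected and regular, with $x\in V$ and $z\notin\overline V$.

Lemma 5, applied to $V$ and the convex open set $Z^\varepsilon$, shows that $Z^{2\varepsilon}\cap V$ is active for all $\varepsilon>0$. Every open neighborhood of $Z\cap\overline V$ contains one of these sets. So the convex hull of $Z\cap\overline V$ belongs to $\mathcal Z$. It lies in $Z$ and omits the extreme point $z$, which contradicts minimality.

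Thus $Z=\{x\}$. As $x$ was arbitrary, $G_B$ is non-trivial for every ball $B$.

Finally, $G_B$ is normal in $St(B)$. Its fixed points in $B$ form a relatively closed, proper, $St(B)$-invariant subset, which is empty by Lemma 2. For $x\in B$ the set $G_Bx\setminus\{x\}$ is therefore non-empty. It is invariant under $St(B,x)$, so it is dense in $B$ by Lemma 2. ■

**Consequence 1.** A σ-compact class of real-analytic diffeomorphisms of $R^n$ is not even weakly paradoxical. This follows from Lemma 3, since an analytic map of bounded support is the identity.

The restriction on $\Phi$ in (b) cannot be removed.

**Statement 1.** *There is a paradoxical class for which no element of $G\setminus\{id\}$ is the identity on a non-empty open set.*

**Proof.** There are continuum many triples $\alpha=(T,P,T_1)$, where $(T,P)$ are data and $T_1$ is open with $P\subset T_1\subsetneq T$. Attach to them matrices $M_\alpha$ of positive determinant whose entries, all taken together, are algebraically independent over the rationals. They freely generate a free group. Indeed, a relation among them would hold identically in $GL_n(R)$, which contains free groups of all finite ranks.

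Fix $\alpha$ and take $u$ as in the proof of (a). Let $g_0$ be a smooth diffeomorphism, supported in a ball in $T\setminus P$, with $g_0u\in T_1$. Let $O_1,O_2,\dots$ be a base of non-empty open sets. We construct diffeomorphisms $g_k$, marking certain closed balls along the way.

If $O_k$ meets a marked ball, put $g_k=g_{k-1}$. Otherwise choose a ball $B\subset O_k$, with center $a$, missing the closed nowhere dense set $\partial T\cup P\cup\{u\}$. Every germ of an orientation-preserving diffeomorphism fixing $a$ extends to a diffeomorphism supported in $B$ [13]. So there is such a diffeomorphism $s_k$ for which $g_k=g_{k-1}s_k$ equals

$$x\mapsto g_{k-1}(a)+M_\alpha(x-a)$$

on a smaller closed ball. Mark that ball. Take $B$ so small that $g_k$ and $g_k^{-1}$ differ everywhere from their predecessors by less than $2^{-k}$.

The limit $g_\alpha$ is a homeomorphism. Every $g_k$ preserves the closed set $R^n\setminus T$, fixes $P$, and sends $u$ to $g_0u$. Hence $g_\alpha$ preserves $T$ and $P$ but not $T_1$, and the class of all $g_\alpha$ is paradoxical.

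The derivative of $g_\alpha$ is $M_\alpha$ on a dense open set. By the chain rule, a non-empty reduced word in the $g_\alpha$ has, on a dense open set, a constant derivative different from the unit matrix. ■

## 4. THE TWO-MAP INVARIANCE REQUIREMENT

One may try to escape the paradox by choosing the stronger hypothesis at random.

**Definition 5.** A *randomized rule* assigns to data $(T,P)$ a random open set $f(T,P)$ between $P$ and $T$, such that the events $K\subset f(T,P)$ are measurable for compact $K$. It is *invariant* under $g$ if, for all data and all compact $K$,

$$\Pr[gK\subset f(gT,gP)]=\Pr[K\subset f(T,P)].$$

Every induction method is such a rule. Invariance again passes from a class to the group it generates. Consider the homeomorphisms

$$A(x)=(x_2,\dots,x_n,\;x_1/2),$$

$$Q(x)=\big(x_1+1+\max(0,x_1+x_2),\;x_2,\dots,x_n\big).$$

**Theorem 2.** *Let $n\ge2$. If a randomized rule is invariant under $A$ and $Q$, then for all data $f(T,P)=T$ with probability one. In particular, $\{A,Q\}$ is paradoxical. The same holds for rules defined on any family of data preserved by $A^{\pm1}$ and $Q^{\pm1}$, such as the connected data.*

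Let $e_1,\dots,e_n$ be the standard basis, with $e_{n+1}=e_1$, and let $t_v$ be translation by $v$. A vector is *dyadic* if its coordinates are dyadic rationals.

**Lemma 6.** *Let $\ell_1,\dots,\ell_n$ be independent linear forms with $\ell_i(e_{i+1})\ne0$. Let a group of homeomorphisms contain the dyadic translations and maps $m_1,\dots,m_n$ such that $\|m_i\|<\infty$, the form $\ell_i$ is bounded on $\operatorname{supp}m_i$, and $m_i$ agrees near $0$ with*

$$M_ix=x+\ell_i(x)e_i.$$

*Then the group contains an element $\tau$ of bounded support with $\tau(0)=\lambda e_1$, $\lambda\ne0$.*

**Proof of Lemma 6.** For dyadic $\delta>0$ put $u_{n+1}=t_{\delta e_1}$ and $u_i=[m_i,u_{i+1}]$ for $i=n,\dots,1$. All $\|u_i\|$ are finite. By (2) and descending induction, the forms $\ell_i,\dots,\ell_n$ are bounded on $\operatorname{supp}u_i$. So $u_1$ has bounded support.

For every vector $v$ we have $[M_i,t_v]=t_{\ell_i(v)e_i}$. By descending induction there is a neighborhood of $0$, independent of $\delta$, on which $u_i$ is translation by $c_i\delta e_i$ for all sufficiently small $\delta$. Here $c_{n+1}=1$ and $c_i=c_{i+1}\ell_i(e_{i+1})\ne0$. Take $\tau=u_1$ for such a $\delta$. ■

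**Proof of Theorem 2.** Let $G$ be generated by $A$ and $Q$. We shall find in $G$ an element of bounded support that contracts a neighborhood of $0$.

*Translations.* The map $H=A^{-n}$ is $x\mapsto2x$. We have $HQH^{-1}=t_{e_1}Q$, so $t_{e_1}\in G$. Conjugation by powers of $A$ gives all dyadic translations.

*Maps supported in slabs.* Put $\ell_i(x)=x_i+x_{i+1}$ for $i<n$, and $\ell_n(x)=x_n+x_1/2$. At a common zero of these forms $|x_1|=\dots=|x_n|=|x_1|/2$, so they are independent. For an increasing homeomorphism $\psi$ of the line put

$$\psi^{(i)}(x)=x+\big(\psi(\ell_i(x))-\ell_i(x)\big)e_i.$$

Since $\ell_i(e_i)=1$, the correspondence $\psi\mapsto\psi^{(i)}$ respects composition. It takes dyadic translations to dyadic translations. For $\rho_d(t)=t+\max(0,t-d)$ we have

$$\rho_0^{(i)}=A^{1-i}(t_{-e_1}Q)A^{i-1}\in G.$$

Hence $\rho_d^{(i)}\in G$ for all dyadic $d$.

Let $\psi$ be the homeomorphism that is the identity outside $[-3,3]$, has slope $2$ on $[-1,1]$, and has slope $1/2$ on the two remaining intervals. It is a product of maps $\rho_d^{\pm1}$ with dyadic $d$. Indeed, composing on the left with a power of $\rho_d$, where $d$ is the leftmost break point, removes that break point and creates no other. After four steps the identity remains.

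Thus $m_i=\psi^{(i)}\in G$. These maps satisfy the conditions of Lemma 6, which gives $\tau$ and $\lambda$.

*A local contraction.* The element $\tau_i=A^{1-i}\tau A^{i-1}$ has bounded support and sends $0$ to $\lambda e_i$. Choose $k$ with $3\cdot2^{-k}<|\lambda|$. Then $\mu_i=H^{-k}m_iH^k$ equals $M_i$ near $0$ and is the identity near $\lambda e_i$. Consequently

$$b_i=\mu_i\tau_i^{-1}\mu_i^{-1}\tau_i$$

equals $M_i$ near $0$. It has bounded support by (2).

The element $c=b_1^{-1}\cdots b_n^{-1}$ has bounded support and equals $M=M_1^{-1}\cdots M_n^{-1}$ near $0$. Let $|x|_\infty\le1$. The map $M_n^{-1}$ replaces $x_n$ by $x_n/2-x_1/4$, which has modulus less than 1. Then, for $i=n-1,\dots,1$, the map $M_i^{-1}$ replaces $x_i$ by $(x_i-x_{i+1})/2$, where already $|x_{i+1}|<1$. So $M$ is a strict contraction in the maximum norm.

Fix $0<r<r'$ such that $c=M$ on the cube $|x|_\infty\le r$ and $\operatorname{supp}c\subset\{|x|_\infty<r'\}$.

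*The rule is trivial.* Fix data $(T,P)$ and write $T_1=f(T,P)$. Call a pair $(y,s)$, with $y$ dyadic and $s$ a positive integer, *suitable* if the cube $|x-y|_\infty<2^{-s}r'$ lies in $T\setminus P$. For such a pair the element

$$g=t_yH^{-s}cH^st_{-y}$$

preserves $T$ and $P$. The images under $g^m$ of the cube $K_{y,s}=\{|x-y|_\infty\le2^{-s}r\}$ decrease to $\{y\}$. Since $T_1$ is open, invariance gives

$$\Pr[K_{y,s}\subset T_1]=\lim_{m\to\infty}\Pr[g^mK_{y,s}\subset T_1]=\Pr[y\in T_1].$$

There are countably many suitable pairs. So with probability one, for all of them simultaneously,

$$y\in T_1\ \Rightarrow\ K_{y,s}\subset T_1.\tag{3}$$

Suppose a realization satisfies (3) and $T_1\ne T$. Take $u\in T\setminus T_1$ in the closure of $T_1$. Choose $s$ so that the cube $|x-u|_\infty<2^{1-s}r'$ lies in $T\setminus P$, and then a dyadic $y\in T_1$ with $|y-u|_\infty<2^{-s}r$. The pair $(y,s)$ is suitable, so $u\in K_{y,s}\subset T_1$. This contradiction proves the theorem. ■

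## 5. THE EFFECTIVENESS REQUIREMENT

Ref. 3 asks that methods be effective, without fixing a model of computation. Theorem 2 holds whatever model is chosen. The methods supplied by Lemma 1, however, need not be effective. To examine the difference we use the standard model of computable analysis [14].

**Definition 6.** A method is *effective* if a Turing machine computes it as follows. The machine reads an arbitrary enumeration of all rational closed balls contained in $T$, the number of points of $P$, and rational approximations to these points with errors less than $2^{-k}$, $k=1,2,\dots$. It enumerates rational open balls whose union is $f(T,P)$.

If the machine has an oracle, the method is *effective relative to* that oracle. An oracle for a homeomorphism $F$ supplies uniform approximations to $F$ on compact sets.

Put

$$\widetilde Q(x)=(x_1+1+x_2^2,\;x_2,\dots,x_n).$$

**Theorem 3.** *Let $n\ge2$. The following hold both for methods and for connected methods.*

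(a) *No method that is effective relative to some oracle is invariant under $A$ and $\widetilde Q$.*

(b) *For every homeomorphism $F$ there is an $F$-invariant method that is effective relative to $F$.*

(c) *There is an effective method invariant under all invertible affine maps.*

For a continuous function $\varphi(t)$ write $X(\varphi)$ for the map $x\mapsto x+\varphi(x_2)e_1$, and $Y(\varphi)$ for $x\mapsto x+\varphi(x_1)e_2$. As before, $Hx=2x$.

**Lemma 7.** *A closed group $\Gamma$ of homeomorphisms containing the translations, $SL_n(R)$, $H$ and $X(t^2)$ is locally minimal.*

**Proof of Lemma 7.** The set $\mathcal F=\{\varphi:X(\varphi)\in\Gamma\}$ is an additive group, closed under shifts of the argument and under locally uniform limits.

For $\varepsilon=2^{-nk}$ the matrix $\Delta_\varepsilon=\operatorname{diag}(\varepsilon,1,\dots,1)$ lies in $H^{-k}SL_n(R)\subset\Gamma$. Conjugation by it takes $X(\varphi)$ to $X(\varepsilon\varphi)$. Being closed, $\mathcal F$ is therefore a real linear space. By taking differences we see that if it contains a polynomial of degree $d$, it contains all polynomials of degree at most $d$.

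Conjugation by signed permutation matrices of determinant 1 shows that $\Gamma$ contains $x\mapsto x+\varphi(x_j)e_i$ whenever $i\ne j$ and $\varphi\in\mathcal F$.

Suppose $t^d\in\mathcal F$, $d\ge2$. The element

$$\Delta_\varepsilon^{-1}X(-t^d)\,Y(\varepsilon t^2)\,X(t^d)\,\Delta_\varepsilon$$

of $\Gamma$ changes only the first two coordinates. It sends them to

$$\Big(x_1+\frac{x_2^d-z^d}{\varepsilon},\ z\Big),\qquad z=x_2+\varepsilon(\varepsilon x_1+x_2^d)^2.$$

As $\varepsilon\to0$ it converges locally uniformly to $X(-d\,t^{3d-1})$. Starting from $d=2$ we obtain all polynomials. By the Weierstrass theorem $\mathcal F$ contains all continuous functions.

Apply Lemma 6 with $\ell_i(x)=x_{i+1}$ and $m_i(x)=x+\varphi(x_{i+1})e_i$. Here $x_{n+1}=x_1$, and $\varphi$ vanishes outside a bounded interval and equals $t$ near $0$. We obtain $\tau\in\Gamma$, supported in some ball $|x|<r$, with $\tau(0)=\lambda e_1\ne0$.

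Conjugate $\tau$ by $H^{-s}$ and by rigid motions. Any point $x$ can then be sent to any point at distance $2^{-s}|\lambda|$ by an element supported within distance $2^{-s}r$ of $x$. Given two points of a ball $B$, take such steps along the segment joining them. For large $s$ all the elements used are supported in $B$, and the first point is brought within $2^{-s}|\lambda|$ of the second. ■

**Proof of Theorem 3.** (a) Let $f$ be effective relative to an oracle. We first show that $\Sigma_f$ is closed.

A compact set $L\subset f(T,P)$ is covered by the output after finitely many steps. The finite part of the input read by then is also the beginning of a correct input for $(hT,hP)$, for all $h$ close to the identity. Thus

$$L\subset f(hT,hP)\quad\text{for all }h\text{ close to }id.\tag{4}$$

Let $g_j\in\Sigma_f$ tend to $g$, and let $L\subset f(gT,gP)$ be a closed ball with center $x$. Apply (4) to the data $(gT,gP)$ and to $h=g_jg^{-1}$. For large $j$,

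$$g_jg^{-1}x\in L\subset f(g_jT,g_jP)=g_jf(T,P).$$

So $g^{-1}x\in f(T,P)$, which proves $f(gT,gP)\subset gf(T,P)$. The same argument for $g^{-1}$ gives the reverse inclusion. Hence $\Sigma_f$ is closed.

Suppose $\Sigma_f$ contains $A$ and $\widetilde Q=X(1+t^2)$. It then contains $H=A^{-n}$ and

$$(H\widetilde QH^{-1})^2\widetilde Q^{-1}=X(3).$$

Conjugation by powers of $A$, composition and passage to limits give all translations. So $\Sigma_f$ contains $X(t^2)$, and also $X\big((t+a)^2-t^2-a^2\big)=X(2at)$ for all real $a$.

Conjugation by powers of $A$ now gives all maps $x\mapsto x+ax_{i+1}e_i$, with indices modulo $n$. These generate $SL_n(R)$. By Lemma 7 and Theorem 1(a), the class $\Sigma_f$ is paradoxical. But $f$ is invariant under it, a contradiction.

(b) Put $f(T,P)=T$ when $P$ has more than one point. Let $P=\{p\}$, so that $T$ is connected. The set of points moved by $F$ can be enumerated, relative to $F$, as a union of rational balls. There are three cases.

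If $F$ has no fixed point, put $f(T,P)=T\setminus\{Fp\}$.

If $F$ has exactly one fixed point $q$, put $f(T,P)=T\setminus\{Fp\}$ when $q\notin T$, and $f(T,P)=T$ otherwise. The point $q$ is computable from $F$ by compactness, since it is the only point of some rational closed ball that the enumeration leaves uncovered. The machine enumerates $T\setminus\{Fp\}$, and adds all of $T$ if it verifies $q\in T$. The method is non-trivial for $T=R^n\setminus\{q\}$.

If $F$ has at least two fixed points, intersect its fixed set with two disjoint rational closed balls to obtain non-empty sets $K_1,K_2$. Let $f(T,P)$ be the component of $p$ in $T\setminus K_2$ when $p\in K_1$, and $T$ otherwise. The machine enumerates the balls linked to $p$ by finite chains of rational open balls with closures in $T\setminus K_2$. It adds all of $T$ if it verifies $p\notin K_1$. The method is non-trivial for $T=R^n$, $p\in K_1$.

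In each case the output is open, is connected and contains $p$, and (1) holds for $g=F$.

(c) If $P=\{p,q\}$ with $p\ne q$, put $f(T,P)=T\setminus\{2p-q,\,2q-p\}$. Otherwise put $f(T,P)=T$. This method is effective and commutes with invertible affine maps. ■

**Consequence 2.** The least size of a paradoxical class is two, and so is the least size of a weakly paradoxical class. Two is also the least number of computable homeomorphisms that exclude all effective methods. For polynomial maps that exclude all effective methods, the least possible maximal degree is two.

**Consequence 3.** For almost every affine map $\Lambda$ of positive determinant, no effective method without an oracle is invariant under the single quadratic map $\Lambda\widetilde Q$.

Indeed, there are countably many such methods. For each of them, the set of $\Lambda$ with $\Lambda\widetilde Q\in\Sigma_f$ is empty or is a coset of the closed subgroup $\Sigma_f\cap\mathrm{Aff}^+$, where $\mathrm{Aff}^+$ is the connected group of affine maps of positive determinant. If this set had positive measure, the subgroup would be all of $\mathrm{Aff}^+$. Then $\Sigma_f$ would contain $\widetilde Q$ as well, and Lemma 7 and Theorem 1(a) would give a contradiction. By Theorem 3(b), the maps $\Lambda$ obtained here are not computable.

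These results separate two causes of paradoxicality. When all methods and disconnected hypotheses are admitted, a σ-compact class produces the paradox only if it generates changes of language confined to arbitrarily small balls. The mechanism of Ref. 3 is then the only one possible. Effective methods can also be defeated by classes that merely approximate such changes: the pair $\{A,\widetilde Q\}$ has invariant methods by Consequence 1, yet no machine computes any of them. I have not settled whether the assumption about a path can be removed from Theorem 1(c).

## REFERENCES

1. N. Goodman, *Fact, Fiction, and Forecast*, Harvard University Press, 1955.
2. K. F. Samochwalov, "On the theory of empirical predictions", *Computer Systems* **55** (1973) 3–35.
3. E. E. Vityaev and V. F. Novikov, "Induction methods paradoxicality", *Int. J. Pattern Recognition and Artificial Intelligence* **3** (1989) 147–157.
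4. M. Rubin, "On the reconstruction of topological spaces from their groups of homeomorphisms", *Trans. Amer. Math. Soc.* **312** (1989) 487–538.
5. T. Koberda and J. de la Nuez González, "Locally approximating groups of homeomorphisms of manifolds", arXiv:2410.16108.
6. J. Brum, N. Matte Bon, C. Rivas and M. Triestino, "Locally moving groups and laminar actions on the line", arXiv:2104.14678.
7. T. Zheng, "On rigid stabilizers and invariant random subgroups of groups of homeomorphisms", arXiv:1901.04428.
8. J. W. Cannon, W. J. Floyd and W. R. Parry, "Introductory notes on Richard Thompson's groups", *Enseign. Math.* **42** (1996) 215–256.
9. Y. Cai, "Vocabulary for universal approximation: a linguistic perspective of mapping compositions", arXiv:2305.12205.
10. R. B. Andrist and E. F. Wold, "Free dense subgroups of holomorphic automorphisms", *Math. Z.* **280** (2015) 335–346.
11. E. Edo, "Closed subgroups of the polynomial automorphism group containing the affine subgroup", arXiv:1609.02670.
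12. R. Arens, "Topologies for homeomorphism groups", *Amer. J. Math.* **68** (1946) 593–610.
13. R. S. Palais, "Extending diffeomorphisms", *Proc. Amer. Math. Soc.* **11** (1960) 274–277.
14. K. Weihrauch, *Computable Analysis*, Springer-Verlag, 2000.
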